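# Bad Local Maxima and Non-Convergence of Online EM for Mixtures of Three or More Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for the EM algorithm in mixed linear regression (MLR) with three or more sub-models are local. We show that they cannot be made global, in the setting of Gaussian noise with known variance and learned mixing weights. Call a regressor law *trivial* if the regressor is scalar and its modulus takes a single nonzero value. For every other law with finite fourth moment and nonsingular second-moment matrix, every $m\ge3$ and all true weights, some $m$-component model has a non-global maximum of the population likelihood enclosed by a strict barrier. For trivial laws this never happens.

Neither low noise nor over-parameterization removes the obstruction. For elliptical regressors in dimension at least two and any number $M\ge6$ of fitted sub-models, a six-component model depending on $M$ has such a maximum at all small noise levels, and no sub-model is recovered there. Finally, for exogenous stationary ergodic regressors with a density and all moments, unprojected online EM with a small initial gain fails on these models with positive probability from every non-degenerate initial value.

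## 1. Introduction

In mixed linear regression, each output is produced by one of $m$ linear sub-models and the label is hidden. The usual fitting method is the EM algorithm (Dempster et al., 1977). Liu, Liu and Guo (2024) gave an online version that allows dependent regressors and unknown weights, and established its almost sure convergence. Their algorithm projects the $i$-th estimate onto a set $D_i$ known in advance to contain the $i$-th true parameter and no other. Such sets already amount to a rough solution of the problem. We ask whether EM can do without them, for any regressor distribution at all.

**Related Works.** For two symmetric sub-models and Gaussian regressors, EM converges locally (Balakrishnan et al., 2017) and in fact globally (Kwon et al., 2019). Liu et al. (2023; 2025) obtained global results for recursive algorithms with dependent regressors, for symmetric or balanced two-component models.

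For three or more sub-models, Kwon and Caramanis (2020) noted that convergence of EM to the global optimum was open, and proved a local theorem. Liu et al. (2024, Remark 3.4) suggest that EM may fail without a good initial region, but give no example. Other algorithms do learn MLR without such a region, including tensor methods (Chaganty & Liang, 2013; Yi et al., 2016) and the recent algorithm of arXiv:2612.50967.

More is known for Gaussian location mixtures. With weights fixed and equal, Jin et al. (2016) found bad local maxima in which one fitted component covers several true ones while others are redundant. Learning the weights can remove bad maxima (Xu et al., 2018). For univariate mixtures with known common variance and learned weights, population EM converges to the true density from all initial values with positive weights and distinct means (arXiv:2612.34252). Over-parameterization also yields global convergence of gradient EM for well-separated mixtures (Zhou et al., 2025).

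**Limitations of Existing Work.** These positive results leave room to hope that learned weights, extra components or a high signal-to-noise ratio make EM global for MLR. The example of Jin et al. does not decide the matter, for two reasons. It relies on fixed weights, whereas a redundant component with a free weight can shed that weight and then move at no cost. It also relies on clusters that barely overlap, whereas two regression sub-models always agree on a hyperplane of regressors. To our knowledge, no bad local maximum with learned weights has been established for MLR with Gaussian regressors.

**Challenges and Contributions.** We keep the idea of a misallocated component from Jin et al. The new task is to show that this component is strictly more useful where it is than anywhere on a surrounding barrier. Our results are as follows.

- Among regressor laws with finite fourth moment and nonsingular second-moment matrix, we classify those that admit a bad maximum with a strict barrier when $m\ge3$. All do, except those for which MLR is a univariate Gaussian mixture (Theorem 3.1).
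- In dimension at least two, for laws with a continuous angular density, we construct bad maxima that persist as the noise vanishes, for any prescribed amount of over-parameterization. Six true sub-models suffice for elliptical laws (Theorem 3.3).
- For exogenous stationary ergodic regressors with all moments and a small initial gain, we show that these maxima capture online EM (Theorem 3.5).

Section 2 sets up the problem and Section 3 states the results. Section 4 proves them from lemmas established in Appendix A. Section 5 works out the six-component example, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Basic Notations

We write $[m]=\{1,\dots,m\}$, $|x|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\mathbb S$ for the unit sphere of $\mathbb R^d$. The standard normal density is $g$. The positive constants $c,C$ may change from line to line.

### 2.2. Problem Statement

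The data obey

$$y_{k+1}=\beta_{z_k}^{*\top}\phi_k+w_{k+1},\qquad P(z_k=i)=\pi_i^*>0,\qquad w_{k+1}\sim\mathcal N(0,\sigma^2).\tag{1}$$

The vectors $\beta_1^*,\dots,\beta_m^*\in\mathbb R^d$ are distinct, $\sigma$ is known, and $\phi_k$ has law $\mu$. We fit $M\ge m$ sub-models. Let $\Theta_M$ be the set of $\theta=(\pi_j,b_j)_{j\in[M]}$ with $\pi$ in the closed simplex and $b_j\in\mathbb R^d$. Put

$$p_\theta(y|\phi)=\sum_{j}\frac{\pi_j}{\sigma}\,g\Big(\frac{y-b_j^\top\phi}{\sigma}\Big),\qquad K(\theta)=E\log\frac{p_{\theta^*}(y|\phi)}{p_\theta(y|\phi)},$$

where $\phi\sim\mu$ and $y\sim p_{\theta^*}(\cdot|\phi)$. Maximizing the population likelihood means minimizing $K$, whose global minimum is zero. By dominated convergence, $K$ is jointly continuous in $(\theta^*,\theta)$.

**Definition 2.1.** A *trap* is a nonempty, bounded, relatively open set $U\subset\Theta_M$ such that $\inf_UK>0$ and $K(\theta)<\min_{\partial U}K$ for all $\theta\in U$.

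A trap contains a non-global local maximum of the likelihood. We use two elementary facts.

**(T1)** If $O$ is bounded and open and $0<\min_{\bar O}K<c\le\min_{\partial O}K$, then $\{\theta\in O:K(\theta)<c\}$ is a trap.

**(T2)** Every point of a trap is *non-degenerate*, meaning that its weights are positive and its vectors distinct. Indeed, a vector of weight zero could be moved until $\theta$ reaches $\partial U$, without changing $K$. If two vectors coincide, first transfer the weight of one to the other.

### 2.3. Assumptions

**Assumption 2.2.** $E|\phi|^4<\infty$, and $\Gamma=E\phi\phi^\top$ is positive definite.

We call $\mu$ *trivial* if $d=1$ and $|\phi|\in\{0,c\}$ a.s. for some $c$. We call it *elliptical* if an invertible linear image of $\phi$ is rotation invariant. This includes the limiting laws allowed by Liu et al. (2024). We say that $\mu$ has a *continuous angular density* $q$ if $q$ is continuous and

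$$E\big[|\phi|^2f(\phi/|\phi|)\big]=\int_{\mathbb S}f(u)q(u)\,du$$

for all continuous $f$. Elliptical laws have one.

The next assumption is needed only for the online algorithm.

**Assumption 2.3.** The sequence $\{\phi_k\}$ is stationary and ergodic, and $\mu$ has moments of all orders. The sequences $\{z_k\}$ and $\{w_{k+1}\}$ are i.i.d., and the three sequences are independent.

### 2.4. Online EM Algorithm

The state is $s=(\pi_j,S_j,h_j)_{j\in[M]}$, with positive weights summing to one and positive definite matrices $S_j$. It defines the estimate $\theta(s)=(\pi_j,S_j^{-1}h_j)_j$. The E-step computes

$$\alpha_j=\frac{\pi_j\,g((y-b_j^\top\phi)/\sigma)}{\sigma\,p_\theta(y|\phi)},\qquad H(\theta,\phi,y)=\big(\alpha_j,\ \alpha_j\phi\phi^\top,\ \alpha_j\phi y\big)_{j\in[M]}.$$

**Algorithm 1 (online EM without projection).** Choose $s_1$ and $k_0\ge1$. For $k\ge1$, set $\theta_k=\theta(s_k)$ and

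$$s_{k+1}=s_k+\gamma_k\big(H(\theta_k,\phi_k,y_{k+1})-s_k\big),\qquad\gamma_k=\frac1{k+k_0}.\tag{2}$$

With $P_{k,j}=((k+k_0-1)S_{k,j})^{-1}$, this is the recursion of Liu et al. (2024), with the projections removed and the time origin shifted by $k_0$. *Population EM* is the map $\theta\mapsto\theta(EH(\theta,\phi,y))$.

## 3. Main Results

### 3.1. Classification of Regressor Laws

**Theorem 3.1.** *Let Assumption 2.2 hold. Fix $\sigma>0$, $m\ge3$ and positive weights $\pi^*$.*

*(a) If $\mu$ is not trivial, there are $\beta_1^*,\dots,\beta_m^*$ for which $\Theta_m$ contains a trap.*

*(b) If $\mu$ is trivial, there is no trap for any $\beta^*$ and any $M\ge m$.*

*Remark* 3.2. Part (b) is the univariate Gaussian case treated in arXiv:2612.34252 and is not new. Part (a) shows that this case is isolated: even a scalar regressor taking the two values $1$ and $1.001$ admits traps. By (T1) and continuity, traps survive small changes of $\theta^*$. They therefore occur on an open set of models, which includes linearly independent $\beta_i^*$ when $d\ge m$.

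### 3.2. Low Noise, Over-parameterization and Clustering

The models behind Theorem 3.1 contain two nearly equal sub-models, and their traps are shallow. A different mechanism gives deep traps at arbitrarily high signal-to-noise ratio.

**Theorem 3.3.** *Let $d\ge2$, let Assumption 2.2 hold, and let $\mu$ have a continuous angular density. There is an integer $m_0(\mu)$, which can be taken to be $6$ for elliptical $\mu$, with the following property. For all $M\ge m\ge m_0$ and all positive weights $\pi^*$, there are $\beta_1^*,\dots,\beta_m^*$ and $c,\sigma_0>0$ such that, for every $\sigma<\sigma_0$, the set $\Theta_M$ contains a trap on which*

$$K(\theta)\ge\frac{c}{\sigma^2},\qquad\min_{i,j}|b_j-\beta_i^*|\ge c,\qquad E\min_j(y-b_j^\top\phi)^2\ge c.\tag{3}$$

*The noiseless loss $F(b)=\sum_i\pi_i^*E\min_j((\beta_i^*-b_j)^\top\phi)^2$ also has a non-global local minimum.*

*Remark* 3.4. The last quantity in (3) is the within-cluster error, which is at most $\sigma^2$ at the true parameters. So clustering fails along with estimation. The function $F$ is the objective of alternating minimization (Yi et al., 2016). The true vectors depend on $M$ but not on $\sigma$.

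### 3.3. Non-Convergence of Algorithm 1

**Theorem 3.5.** *Let Assumption 2.2 hold and let $U$ be a trap.*

*(a) Population EM stays in $U$ forever from a nonempty open set of initial values.*

*(b) Under Assumption 2.3, for every $s_1$ with $\theta(s_1)\in U$,*

$$\lim_{k_0\to\infty}P(\theta_k\in U\text{ for all }k)=1.$$

*(c) Suppose also that $\mu$ has a density. For every $s_1$ with $\theta(s_1)$ non-degenerate and all sufficiently large $k_0$, there is positive probability that $\theta_k$ eventually stays in a relabelled copy of $U$.*

*Remark* 3.6. By (b), a data-independent random initialization with everywhere positive density fails with probability bounded away from zero as $k_0\to\infty$. The probability in (c) may be very small. Still, (c) shows that for almost sure convergence a good initial value cannot replace the sets $D_i$, even if that value is the true parameter.

## 4. Proof of Main Results

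### 4.1. Proof of Theorem 3.1

Rescale so that $\sigma=1$. Conditioning on $\phi\ne0$ multiplies $K$ by a constant, so we assume $\phi\neq0$ a.s.

Start with $m=3$. The true model will have one sub-model at $0$ and a close pair far away. The fit will spend one component on the pair and two near $0$. The misfit of the pair rewards the surplus component through the regressors that separate the two groups least. Moving that component is penalized through the regressors that separate them most.

Fix a unit vector $v$ such that $\xi=v^\top\phi\ne0$ a.s. By Fubini's theorem, almost every $v$ qualifies. For $R>0$ put

$$\rho=Rv,\qquad t=R\xi,\qquad\omega_0=\pi_1^*,\qquad\omega_1=1-\omega_0,\qquad p_0=\omega_0g(y)+\omega_1g(y-t).$$

Choose $a_2,a_3$ with $\pi_2^*a_2+\pi_3^*a_3=0$ and $\pi_2^*a_2^2+\pi_3^*a_3^2=2$. The true vectors are

$$\beta_1^*=0,\qquad\beta_i^*=(R+\sqrt\varepsilon\,a_i)v\quad(i=2,3).\tag{4}$$

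Let $\mathcal H=L^2(p_0\,dy\,d\mu)$, with norm $\|\cdot\|$, and define

$$k_b=\frac{g(y-b^\top\phi)}{p_0},\qquad\chi=\xi^2(y^2-1)k_0,\qquad\psi=\xi^2\big((y-t)^2-1\big)k_\rho .$$

In this subsection and in Appendix A.1, $k_0$ denotes $k_b$ at $b=0$. The functions $\chi$ and $\psi$ describe an infinitesimal splitting of the components at $0$ and at $\rho$.

Let $\mathcal T\subset\mathcal H$ be spanned by the $2d+2$ *generators*: $k_0$, $k_\rho$, and the coordinates of $y\phi k_0$ and $(y-t)\phi k_\rho$. It contains $1=\omega_0k_0+\omega_1k_\rho$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and write $f^\perp=f-\Pi f$. Define the *gain*

$$\Delta(f)=\frac{\langle\psi^\perp,f\rangle_+^2}{\|f^\perp\|^2}\quad\text{for }f\in\mathcal H\setminus\mathcal T,\qquad\Delta(f)=0\quad\text{otherwise}.$$

Then

$$\min_{\eta\ge0,\,u\in\mathcal T}\|\psi-\eta f-u\|^2=\|\psi^\perp\|^2-\Delta(f).\tag{5}$$

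The first lemma reduces the existence of a trap to a comparison of gains. It uses the tangent-cone approximation familiar from likelihood ratio theory (Chernoff, 1954; Liu & Shao, 2003).

**Lemma 4.1.** *Let $0<r\le R/4$. Suppose that the generators are linearly independent, that $P(|t|>2r|\phi|)>0$, and that $k_b\notin\mathcal T$ whenever $|b|=r$. Suppose further that*

$$\sup_{|b|=r}\Delta(k_b)<\Delta(f),$$

*where either $f=\chi$, or $\mu$ has bounded support and $f=k_{b^\circ}$ with $|b^\circ|<r$. Then the model (4) has a trap in $\Theta_3$ for all small $\varepsilon$.*

**Lemma 4.2.** *Let $a=\operatorname{ess\,inf}|\xi|$. The following hold for large $R$, with $C$ independent of $R$ and $b$.*

*(i) The generators are linearly independent, and $\|\Pi\psi\|\le CR^3e^{-a^2R^2/8}$.*

*(ii) If $|b|\le R$ and $k_b\in\mathcal H$, then $\|\Pi k_b\|\le CR$ and $|\langle\psi,k_b\rangle|\le CR^2$.*

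*(iii) Along some sequence $R\to\infty$, we have $\Delta(\chi)\ge\exp\{-(a^2/4+o(1))R^2\}$.*

**Lemma 4.3.** *Suppose a model has a trap in $\Theta_M$, and let $\lambda\in(0,1)$. Multiply its weights by $1-\lambda$ and add a sub-model $Tv$ of weight $\lambda$. For large $T$, the new model has a trap in $\Theta_{M+1}$.*

***Proof of Theorem 3.1(a).*** By Lemma 4.3 it suffices to treat $m=3$.

**Case 1: $d\ge2$.** For any vector $z$, the set

$$Z(z)=\{b:\ b^\top\phi\in\{0,z^\top\phi\}\text{ a.s.}\}$$

has at most $2^d$ elements, because the support of $\mu$ contains a basis.

Take $\phi_0\ne0$ in the support and a unit vector $v_0\perp\phi_0$. Choose $r_0\in(0,1/4]$ such that the sphere $|x|=r_0$ avoids $Z(v_0)$ and $P(|v_0^\top\phi|>2r_0|\phi|)>0$. The function

$$(x,v)\mapsto E\min\{1,|x^\top\phi|,|(x-v)^\top\phi|\}$$

is continuous, and it is positive when $|x|=r_0$ and $v=v_0$. Hence there is $\kappa>0$ such that, for all $|x|=r_0$ and all $v$ near $v_0$,

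$$P\big(|x^\top\phi|\ge\kappa,\ |(x-v)^\top\phi|\ge\kappa\big)\ge\kappa.\tag{6}$$

Fix such a unit vector $v$ with $\xi\ne0$ a.s., $|v^\top\phi_0|<\kappa$ and $P(|\xi|>2r_0|\phi|)>0$. Then $a<\kappa$.

Let $r=r_0R$ and $b=Rx$ with $|x|=r_0$. On the event in (6), $p_0\le g(\kappa R-1)$ whenever $|y-b^\top\phi|\le1$. Thus $\|k_b\|^2\ge c\,e^{(\kappa R-1)^2/2}$, where the norm may be infinite. By Lemma 4.2(i)–(ii), for large $R$ we have $k_b\notin\mathcal T$ and

$$\sup_{|b|=r}\Delta(k_b)\le\exp\{-(\kappa^2/2-o(1))R^2\}.$$

Since $a<\kappa$, Lemma 4.2(iii) and Lemma 4.1 with $f=\chi$ give a trap.

**Case 2: $d=1$.** Take $v=1$ and $r=R/4$. Put $A=\operatorname{ess\,sup}|\phi|$. Non-triviality means $a<A$. Let $b=sR$ with $|s|\le1/4$, and put $\lambda=1/2-s$. By symmetry we may compute the integrals over $y$ with $t>0$.

We have $p_0\ge\omega_0g(y)$ everywhere, and $p_0\le g(y)$ for $y\le t/2$. Since $g(y-st)^2/g(y)=e^{s^2t^2}g(y-2st)$,

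$$\tfrac12Ee^{s^2t^2}\le\|k_b\|^2\le\omega_0^{-1}Ee^{s^2t^2}.\tag{7}$$

When $k_b\in\mathcal H$, the substitution $x=y-t/2$ gives

$$\langle\psi,k_b\rangle=E\big[\phi^2e^{-\lambda^2t^2/2}I(|t|)\big],\qquad I(t)=\int\frac{((x-t/2)^2-1)\,e^{-\lambda tx}}{\omega_1+\omega_0e^{-tx}}\,g(x)\,dx.\tag{8}$$

Because $1/4\le\lambda\le3/4$, the factor $e^{-\lambda tx}/(\omega_1+\omega_0e^{-tx})$ is at most $Ce^{-|tx|/4}$. Hence $|I(t)|\le C(1+t^2)$. Rescaling $x$ by $t$ shows that $I(t)/t$ has a positive limit as $t\to\infty$. Lemma 4.2 also gives

$$|\langle\Pi\psi,k_b\rangle|\le CR^4e^{-a^2R^2/8}.\tag{9}$$

For $s=\pm1/4$, it follows from (7)–(9) and Lemma 4.2(ii) that $k_b\notin\mathcal T$ and, for every $A'\in(0,A)$,

$$\Delta(k_{\pm R/4})\le\exp\Big\{-\Big(\frac{a^2+A'^2}{16}-o(1)\Big)R^2\Big\}.\tag{10}$$

If $A^2>3a^2$, choose $A'^2>3a^2$. Then Lemma 4.2(iii) and Lemma 4.1 apply with $f=\chi$.

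Otherwise $0<a<A<\infty$. Consider the quadratic

$$Q(s)=a^2(1/2-s)^2+A^2s^2 .$$

Its unique minimizer is $s_0=a^2/(2a^2+2A^2)$, which lies in $(0,1/4)$ precisely because $0<a<A$. Therefore $Q(s_0)<Q(1/4)=(a^2+A^2)/16$.

At $s=s_0$, the integrand of the expectation in (8) is positive for large $R$, and that expectation dominates (9) because $\lambda<1/2$. With (7) this gives

$$\Delta(k_{s_0R})\ge\exp\{-(Q(s_0)+o(1))R^2\}.$$

This exceeds (10) when $A'$ is close to $A$ and $R$ is large. Lemma 4.1 applies with $f=k_{s_0R}$. □

***Proof of Theorem 3.1(b).*** After multiplying $y$ by the sign of $\phi$, the function $K$ is the divergence between univariate Gaussian mixtures $p^*$ and $p$. Suppose $\theta$ minimizes $K$ in a trap. By (T2) and the first-order conditions,

$$D(x)=\int\big(p^*(y)/p(y)-1\big)g(y-x)\,dy$$

vanishes together with its derivative at each of the $M$ distinct fitted means.

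On the other hand, $(p^*-p)/g$ is a nonzero exponential sum with at most $2M$ terms, so it has at most $2M-1$ real zeros. An everywhere absolutely convergent two-sided Laplace transform of a nonzero continuous function has no more real zeros, counted with multiplicity, than that function has sign changes (Karlin, 1968). Applied to $e^{x^2/2}D(x)$, this allows only $2M-1$ zeros, a contradiction. □

### 4.2. Proof of Theorem 3.3

At low noise, a surplus component is useful for those regressors at which its prediction crosses that of a poorly fitted group. The next lemma computes this benefit. For $z\ne0$, define

$$\Phi(x,z)=\frac4{3|z|}\int_{\mathbb S\cap z^\perp}|x^\top u|^3q(u)\,du ,$$

using counting measure when $d=2$. This function is continuous.

**Lemma 4.4.** *As $x\to0$, uniformly for $z$ in compact subsets of $\mathbb R^d\setminus\{0\}$,*

$$\int_{\mathbb S}\big((x^\top u)^2-(z^\top u)^2\big)_+q(u)\,du=\Phi(x,z)+o(|x|^3).$$

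**Lemma 4.5.** *There are distinct unit vectors $c_1,\dots,c_L$, unit vectors $e_i\perp c_i$, and $r\in(0,1/2]$ such that*

$$V(b)=\sum_{i=1}^L\Phi(e_i,c_i-b)\quad\text{satisfies}\quad V(0)>\max_{|b|=r}V(b).$$

*If $\mu$ is rotation invariant, one can take $L=3$.*

***Proof of Theorem 3.3.*** A linear change of coordinates reduces an elliptical law to a rotation-invariant one. Set $m_0=2L$.

Split $[m]$ into groups $I_1,\dots,I_L$ of size at least two. In each group choose distinct nonzero numbers $a_l$ with

$$\sum_{l\in I_i}\pi_l^*a_l=0,\qquad\sum_{l\in I_i}\pi_l^*|a_l|^3=1,$$

and put $\beta_l^*=c_i+\delta a_le_i$ for $l\in I_i$. With $r'$ small, consider

$$O=\{b:\ |b_i-c_i|<r'\text{ for }i\le L,\quad|b_j|<r\text{ for }L<j\le M\}.$$

**Step 1: the first $L$ vectors stay at the group centres.** For $l\in I_i$, write $X_l=(\beta_l^*-b_i)^\top u$ and $Y_{lj}=(\beta_l^*-b_j)^\top u$. Since the offsets have weighted mean zero,

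$$F(b)=B\delta^2+\sum_{i}\sum_{l\in I_i}\pi_l^*\Big[(b_i-c_i)^\top\Gamma(b_i-c_i)-\int_{\mathbb S}\max_{j\ne i}(X_l^2-Y_{lj}^2)_+\,q\,du\Big],\tag{11}$$

where $B=\sum_i\sum_{l\in I_i}\pi_l^*a_l^2\,e_i^\top\Gamma e_i>0$.

Let $D=\max_{i\le L}|b_i-c_i|$. Bound the maximum in (11) by the sum and apply Lemma 4.4. This gives $F\ge B\delta^2+cD^2-C(\delta+D)^3$ on $\bar O$. Fix $r'$ so small that

$$F\ge B\delta^2+\tfrac c2D^2-C'\delta^3\quad\text{on }\bar O.$$

For small $\delta$ it follows that $F\ge B\delta^2/2$ on $\bar O$. Moreover, $F\le B\delta^2$ implies $D=O(\delta^{3/2})$.

**Step 2: the other vectors are confined by $V$.** Put $V_0=\sum_{i,j\le L,\,i\ne j}\Phi(e_i,c_i-c_j)$. Uniformly on $\bar O\cap\{F\le B\delta^2\}$, Step 1 and Lemma 4.4 give

$$F(b)\ge B\delta^2-\delta^3\Big(V_0+\sum_{j>L}V(b_j)\Big)+o(\delta^3).\tag{12}$$

Let $V^*=\max_{|b|\le r}V(b)$. Choose $b^\circ\in O$, independent of $\delta$, with $b_i^\circ=c_i$ for $i\le L$ and

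$$\sum_{j>L}V(b_j^\circ)>(M-L-1)V^*+\max_{|b|=r}V(b).\tag{13}$$

Lemma 4.5 makes this possible. No three of the $c_i$ are collinear. After a small perturbation of the other vectors, we may therefore assume that for each $i$ the vectors $c_i-b_j^\circ$, $j\ne i$, are pairwise non-parallel.

At $b^\circ$, two terms of the maximum in (11) are simultaneously positive only on a set of measure $O(\delta^2)$, and each term is $O(\delta^2)$. So (12) holds with equality at $b^\circ$.

At a point of $\partial O$ with $F\le B\delta^2$, Step 1 forces $|b_j|=r$ for some $j>L$. By (12) and (13), for small $\delta$ there is a number $\tau$ with

$$0<F(b^\circ)<\tau<\min\Big\{B\delta^2,\ \min_{\partial O}F\Big\}.\tag{14}$$

Fix such a $\delta$, small enough that on $\bar O\cap\{F\le B\delta^2\}$ every $|b_j-\beta_l^*|$ is at least $\delta\min_l|a_l|/2$. Since $M\ge m$, the global minimum of $F$ is zero. Its minimizer in $O$ is thus a non-global local minimum.

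**Step 3: adding noise.** With $\epsilon_j=y-b_j^\top\phi$,

$$\min_j\epsilon_j^2\le-2\sigma^2\log\sum_j\pi_je^{-\epsilon_j^2/2\sigma^2}\le\min_j\epsilon_j^2+2\sigma^2\log\frac1{\min_j\pi_j}.$$

At the true parameter, the middle term has expectation $O(\sigma^2)$. On $\bar O$ we have $E\min_j\epsilon_j^2=F(b)+O(\sigma)$. Consequently:

- $2\sigma^2K(\theta)\ge F(b)-C\sigma$ for all $b\in\bar O$ and all weights;
- $2\sigma^2K(\theta)\le F(b^\circ)+C\sigma$ at $b^\circ$ with equal weights.

By (14) and (T1), the set $U=\{\theta:b\in O,\ 2\sigma^2K(\theta)<\tau\}$ is a trap for all small $\sigma$. On it $B\delta^2/2\le F\le B\delta^2$, which gives (3). □

### 4.3. Proof of Theorem 3.5

We use the ODE method of Ljung (1977) with $K$ as Lyapunov function, as Cappé and Moulines (2009) do for online EM. Part (c) follows the principle that an attainable attractor is reached with positive probability (Benaïm, 1999).

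The mean ODE of (2) is

$$\dot s=EH(\theta(s),\phi,y)-s.\tag{15}$$

Along it, $\dot b_j=-\sigma^2S_j^{-1}\nabla_{b_j}K$ and $\dot\pi_j=E\alpha_j-\pi_j$. Hence

$$\frac{dK}{dt}=-\sigma^2\sum_j(\nabla_{b_j}K)^\top S_j^{-1}\nabla_{b_j}K-\sum_j\frac{(E\alpha_j-\pi_j)^2}{\pi_j},\tag{16}$$

which is negative except at critical points of $K$.

**Lemma 4.6.** *Let Assumptions 2.2 and 2.3 hold, let $\mathcal S$ be a compact set of states that is forward invariant for (15), and let $T<\infty$. Start (2) at step $n$, and (15) at time $0$, from the same point of $\mathcal S$. Put $t_k=\gamma_n+\dots+\gamma_{k-1}$. Almost surely,*

$$\max_{k\ge n:\ t_k\le T}|s_k-s(t_k)|\to0\qquad(k_0\to\infty),$$

*uniformly in $n$ and in the starting point.*

***Proof of Theorem 3.5.*** (a) The population EM map is continuous at positive weights and does not increase $K$. It fixes every minimizer of $K$ in $U$, since these are critical points. The compact sets $\{\theta\in U:K\le c\}$ shrink to the set of minimizers as $c\downarrow\min_UK$. For $c$ close enough to the minimum, such a set is mapped into $U$, and hence into itself.

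(b) At positive weights, all derivatives of $\log p_\theta$ are locally bounded by polynomials in $|y|$ and $|\phi|$. So $K$ is $C^\infty$ on $U$. By Sard's theorem it has a regular value $c$ with $K(\theta_1)<c<\min_{\partial U}K$.

Let $\mathcal C=\{\theta\in U:K\le c\}$. Choose $\lambda>0$ so that the initial matrices $S_j$, and the matrices $E\alpha_j\phi\phi^\top$ for $\theta\in\mathcal C$, have all eigenvalues in $(\lambda,1/\lambda)$. Set

$$\mathcal S=\{s:\ \theta(s)\in\mathcal C,\ \lambda I\le S_j\le\lambda^{-1}I\text{ for all }j\}.$$

By (16) and the equation $\dot S_j=E\alpha_j\phi\phi^\top-S_j$, the flow maps $\mathcal S$ into its interior at all positive times. For times in $[1,2]$, the image stays a positive distance from $\partial\mathcal S$.

Cut the steps into consecutive windows on which $\sum\gamma_k\in[1,2]$. By Lemma 4.6, almost surely for all large $k_0$, a window that starts in $\mathcal S$ also ends in $\mathcal S$, and $\theta_k\in U$ throughout it. Induction over the windows proves (b). The argument is uniform in the starting step and in the starting point in $\mathcal S$.

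(c) After relabelling $U$, join $\theta_1$ to a point of $U$ by a compact path of non-degenerate parameters. For $\vartheta$ on this path, let $K_\vartheta$ be the divergence obtained when $\vartheta$ generates the data.

Since $\mu$ has a density, the $M$ means under $\vartheta$ are a.s. distinct. Distinct translates of $g$ and their derivatives are linearly independent, and $\Gamma>0$. Hence the Hessian of $K_\vartheta$ at $\vartheta$, which is the Fisher information, is positive definite. By smoothness, compactness and (16), there is $\kappa>0$ such that for every $\vartheta$ on the path, the ODE driven by $\vartheta$ satisfies $\theta(s(t))\to\vartheta$ whenever $|\theta(s(0))-\vartheta|<\kappa$.

Choose finitely many points along the path, less than $\kappa/2$ apart. Driving the ODE by each in turn, for a long enough time, brings $\theta(s)$ into $U$ at a finite time $T$.

Now generate the outputs from these models during the corresponding intervals of $\sum\gamma_k$, and from the true model after time $T$. Apply Lemma 4.6 to each stage, and then the argument of (b). For large $k_0$, with probability at least $1/2$, the estimates eventually stay in $U$.

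This modified data law differs from the true one only in the conditional densities of finitely many outputs, and all these densities are positive. The two laws are therefore equivalent, so the event has positive probability under (1). □

## 5. An Explicit Example

We compute $V$ for rotation-invariant regressors, which proves the last assertion of Lemma 4.5. For $i=1,2,3$, let

$$c_i=\Big(\cos\frac{2\pi i}3,\ \sin\frac{2\pi i}3,\ 0,\dots,0\Big),\qquad e_i=\Big(-\sin\frac{2\pi i}3,\ \cos\frac{2\pi i}3,\ 0,\dots,0\Big).$$

Here $q$ is constant. So $\Phi(x,z)$ is proportional to the cubed length of the component of $x$ orthogonal to $z$, divided by $|z|$. Up to a positive factor,

$$\begin{aligned}V(b)&=\sum_{i=1}^3\frac1{|c_i-b|}\Big(1-\frac{(e_i^\top b)^2}{|c_i-b|^2}\Big)^{3/2}\\&=\sum_{i=1}^3\Big[1+c_i^\top b+\tfrac32(c_i^\top b)^2-\tfrac32(e_i^\top b)^2-\tfrac12|b|^2\Big]+O(|b|^3)\\&=3-\tfrac32|b|^2+O(|b|^3).\end{aligned}$$

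The last line uses $\sum c_i=0$ and $\sum c_ic_i^\top=\sum e_ie_i^\top$. Thus $V$ has a strict local maximum at the origin.

With equal weights, the six true vectors are $c_i\pm\delta e_i$, after rescaling $\delta$. In the trap, one fitted vector sits between the two members of each pair. The other $M-3$ remain near the origin, where there is no true sub-model. Theorems 3.3 and 3.5 apply in particular to the stationary version of the Gaussian autoregressive regressors simulated by Liu et al. (2024).

## 6. Conclusion

For three or more sub-models, and under Assumption 2.2, the MLR likelihood with learned weights is free of traps only when the regressor law reduces it to a univariate Gaussian mixture. For elliptical regressors in dimension at least two, traps also occur at arbitrarily low noise and with any prescribed number of surplus components. A convergence theorem for EM that covers all such models must therefore use prior information or change the algorithm.

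We have not treated two arbitrary sub-models with learned weights. We also do not know whether six is the smallest possible number in Theorem 3.3, or how large the failure probability is under standard random initializations.

## A. Proofs of the Lemmas

### A.1. Lemmas for Theorem 3.1

***Proof of Lemma 4.1.*** Write $p^*_\varepsilon$ and $K_\varepsilon$ for the density and the divergence of the model (4). By Taylor's formula, $(p_\varepsilon^*-p_0)/\varepsilon\to p_0\psi$ pointwise, and $p_\varepsilon^*-p_0=O(\varepsilon)$ in $L^1(dy\,d\mu)$.

**Step 1: the region.** Let $G_\theta=\sum_j\pi_j\delta_{b_j}$ and $G_0=\omega_0\delta_0+\omega_1\delta_\rho$, and let $d_W$ be the 1-Wasserstein distance. We claim that for some $\kappa>0$,

$$\theta\in\Theta_3,\quad p_\theta=p_0\text{ a.e.},\quad d_W(G_\theta,G_0)\le\kappa\quad\Longrightarrow\quad G_\theta=G_0.\tag{17}$$

Univariate Gaussian mixtures are identifiable, so $G_\theta$ is supported on the finite set $Z(\rho)$. For small $\kappa$ it has atoms at $0$ and $\rho$, and at most one more atom $z$. The events $z^\top\phi=0$ and $z^\top\phi=t$ both have positive probability, because $z\ne\rho$ and $z\ne0$. The total weight of the mean $0$ equals $\omega_0$ on both events. So $z$ has weight zero, which proves (17).

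Define

$$O=\{\theta\in\Theta_3:\ |b_1|<r,\ |b_2|<r,\ |b_3-\rho|<r,\ d_W(G_\theta,G_0)<\kappa\}.$$

Suppose $|t|>2r|\phi|$ and $\varepsilon$ is small. Then the true model has two distinct means of modulus greater than $r|\phi|$, while a parameter in $\bar O$ has at most one. Hence $K_\varepsilon>0$ on $\bar O$.

**Step 2: a lower bound on the boundary.** Take $\varepsilon\to0$ and $\theta_\varepsilon\in\partial O$ with $K_\varepsilon(\theta_\varepsilon)=O(\varepsilon^2)$. We pass to subsequences freely. Pinsker's inequality gives $p_{\theta_\varepsilon}-p_0=O(\varepsilon)$ in $L^1$. By (17), $G_{\theta_\varepsilon}\to G_0$, and so $b_3\to\rho$.

The active constraint must then concern $b_1$ or $b_2$. Say $b_2\to b$ with $|b|=r$. It follows that

$$\tau=|\pi_1-\omega_0|+\pi_2+|\pi_3-\omega_1|+|b_1|+|b_3-\rho|\to0.$$

In $L^1$ we have $p_{\theta_\varepsilon}-p_0=p_0(\pi_2k_b+u_\varepsilon)+o(\tau)$, where

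$$u_\varepsilon=(\pi_1-\omega_0)k_0+(\pi_3-\omega_1)k_\rho+\omega_0(b_1^\top\phi)\,yk_0+\omega_1((b_3-\rho)^\top\phi)(y-t)k_\rho .$$

The generators and $k_b$ are linearly independent, so the main term has $L^1$ norm at least $c\tau$. Thus $\tau=O(\varepsilon)$. Along a subsequence, $(p_{\theta_\varepsilon}-p_0)/\varepsilon\to p_0(\eta k_b+u)$ pointwise, with $\eta\ge0$ and $u\in\mathcal T$.

Apply Fatou's lemma to the nonnegative integrand $p^*\log(p^*/p)-p^*+p$, and use (5):

$$\liminf\frac{2K_\varepsilon(\theta_\varepsilon)}{\varepsilon^2}\ge\|\psi-\eta k_b-u\|^2\ge\|\psi^\perp\|^2-\sup_{|b|=r}\Delta(k_b).\tag{18}$$

**Step 3: a better interior point.** Let $(\eta,u)$ attain the minimum in (5), and write

$$u=u_0k_0+u_1k_\rho+\omega_0(x_0^\top\phi)\,yk_0+\omega_1(x_1^\top\phi)(y-t)k_\rho .$$

Since $1\in\mathcal T$ and $\langle\psi,1\rangle=0$, we have $\langle\eta f+u,1\rangle=0$. The weights below therefore sum to one. Put weight $\omega_1+\varepsilon u_1$ at $\rho+\varepsilon x_1$, and place the other two components as follows.

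- If $f=\chi$, put weight $(\omega_0+\varepsilon u_0)/2$ at each of $\varepsilon x_0\pm\sqrt{2\varepsilon\eta/\omega_0}\,v$.
- If $f=k_{b^\circ}$, put weight $\omega_0+\varepsilon u_0$ at $\varepsilon x_0$ and weight $\varepsilon\eta$ at $b^\circ$.

For small $\varepsilon$ this defines $\theta_\varepsilon\in O$, and $(p_{\theta_\varepsilon}-p_0)/\varepsilon\to p_0(\eta f+u)$. We claim that

$$2K_\varepsilon(\theta_\varepsilon)/\varepsilon^2\to\|\psi^\perp\|^2-\Delta(f).\tag{19}$$

The integrand from Step 2 is at most $(p^*-p)^2/p$. For $\phi$ in a bounded set,

$$|p^*_\varepsilon-p_{\theta_\varepsilon}|\le C\varepsilon e^{C|y|}g(y),\qquad p_{\theta_\varepsilon}\ge ce^{-C|y|}g(y).$$

Dominated convergence therefore gives the limit of the integral over $y$ for each $\phi$. It also gives (19) when $\mu$ has bounded support.

For $f=\chi$ and general $\mu$, it remains to bound the conditional divergence by $C\varepsilon^2(1+|\phi|^4)$. By the log-sum inequality, it is at most $O(\varepsilon^2)$ plus the divergences within the group near $0$ and the group near $t$. After centring a group, its true and fitted means are $O(\sqrt\varepsilon|\phi|)$, and their weighted averages are $O(\varepsilon|\phi|)$.

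If $\sqrt\varepsilon|\phi|\le1$, the two group densities differ by at most $C\varepsilon(|\phi|+|\phi|^2)e^{C|y|}g(y)$, and the same chi-square bound applies. If $\sqrt\varepsilon|\phi|>1$, convexity bounds the group divergence by $C\varepsilon|\phi|^2\le C\varepsilon^2|\phi|^4$. This proves (19).

By (18) and (19), $0<\min_{\bar O}K_\varepsilon<\min_{\partial O}K_\varepsilon$ for all small $\varepsilon$. Now apply (T1). □

***Proof of Lemma 4.2.*** Put $h=t/2$, $x=y-h$ and $W(z)=(\omega_0e^{-z}+\omega_1e^z)^{-1}$. Then

$$p_0k_0k_\rho=e^{-h^2/2}g(x)W(hx).\tag{20}$$

The function $W$ is bounded. So the integral of (20) against a polynomial of degree $j$ in $(y,t)$ is at most $C(1+|t|)^je^{-t^2/8}$ in modulus. Call such an integral a *cross term*.

Since $\omega_0k_0+\omega_1k_\rho=1$, we have $p_0k_0^2=(g(y)-\omega_1p_0k_0k_\rho)/\omega_0$, and similarly at $\rho$. Hence every inner product among $\chi$, $\psi$ and the generators is an ordinary Gaussian moment plus a cross term, or a cross term alone.

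(i) As $R\to\infty$, the cross terms vanish by dominated convergence. The Gram matrix of the generators tends to the positive definite matrix with diagonal blocks $1/\omega_0$, $1/\omega_1$, $\Gamma/\omega_0$ and $\Gamma/\omega_1$. Under $g$, the polynomial $y^2-1$ is orthogonal to $1$ and $y$. Therefore

$$\|\Pi\psi\|+\|\Pi\chi\|\le CE\big[\xi^2(1+|\phi|)(1+|t|)^3e^{-t^2/8}\big].\tag{21}$$

Since $|t|\ge aR$, this proves (i).

(ii) We have $\langle f,k_b\rangle=E\int f\,g(y-b^\top\phi)\,dy$, and $k_0,k_\rho$ are bounded. This is $O(R)$ when $f$ is a generator and $O(R^2)$ when $f=\psi$.

(iii) Define

$$J_0(t)=\int p_0k_0k_\rho\,dy,\qquad J(t)=\int(y^2-1)\big((y-t)^2-1\big)p_0k_0k_\rho\,dy .$$

Then $\langle\psi,\chi\rangle=E[\xi^4J(R\xi)]$. The integrand of $J$ has no fixed sign, so we need the identity

$$J=\big((t\partial_t+1)^2+1\big)J_0.\tag{22}$$

To prove it, let $f(x,h)$ be a polynomial times $e^{-(x^2+h^2)/2}$. Integration by parts gives

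$$(h\partial_h+1)\int f\,W(hx)\,dx=\int\big[(h\partial_h-x\partial_x)f\big]W(hx)\,dx .$$

For $f=e^{-(x^2+h^2)/2}$,

$$\big((h\partial_h-x\partial_x)^2+1\big)f=\big((x^2-h^2)^2-2x^2-2h^2+1\big)f=\big((x+h)^2-1\big)\big((x-h)^2-1\big)f .$$

Together with (20), this is (22). The same calculation shows that $tJ_0'$ and $t^2J_0''$ are bounded, so we may differentiate under expectations.

Put $N(R)=E[\xi^4J_0(R\xi)]>0$ and $\zeta(u)=e^uN(e^u)$. At $R=e^u$, the identity (22) gives

$$\zeta''+\zeta=R\,\langle\psi,\chi\rangle .$$

Suppose $\langle\psi,\chi\rangle<N(R)/2$ for all large $R$. Then $\zeta''<-\zeta/2$ on a half-line. A positive concave function on a half-line is nondecreasing, so $\zeta''$ is bounded above by a negative constant there. This contradicts $\zeta>0$. Hence $\langle\psi,\chi\rangle\ge N(R)/2$ along some sequence $R\to\infty$.

Integrating (20) over $|x|\le1/(1+|t|)$ gives $J_0(t)\ge ce^{-t^2/8}/(1+|t|)$. It follows that

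$$N(R)\ge\exp\{-(a^2/8+o(1))R^2\}.$$

The same lower bound on $J_0$, with (21) and the Cauchy–Schwarz inequality, gives

$$\|\Pi\psi\|\,\|\Pi\chi\|\le CN(R)\,E\big[(1+|\phi|)^2(1+|t|)^7e^{-t^2/8}\big]=o(N(R)).$$

Along the sequence, therefore, $\langle\psi^\perp,\chi\rangle\ge N(R)/3$ eventually. Since $\|\chi\|^2\le2E\xi^4/\omega_0$, we obtain $\Delta(\chi)\ge cN(R)^2$, which proves (iii). □

***Proof of Lemma 4.3.*** Let $U$ be the given trap. Describe the enlarged fit by $(\theta,w,x)$: the old components have weights $(1-w)\pi_j$, and the new one has weight $w$ and vector $Tv+x$. Let

$$O=U\times(\lambda-\kappa,\lambda+\kappa)\times\{|x|<1\},\qquad0<\kappa<\min(\lambda,1-\lambda).$$

For each observation, compare the logarithm of the fitted density with the logarithm of its part from the group, old or new, that produced the observation. When $v^\top\phi\ne0$, the difference tends to zero as $T\to\infty$, uniformly on $\bar O$. It is bounded by $C(1+|\phi|^2+\epsilon^2)$, where $\epsilon$ is the observation noise. The same holds for the true density.

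The new divergence thus converges uniformly on $\bar O$ to

$$(1-\lambda)K(\theta)+\lambda\log\frac\lambda w+(1-\lambda)\log\frac{1-\lambda}{1-w}+\frac\lambda2x^\top\Gamma x .$$

The minimum of this function is positive and strictly smaller than its minimum on $\partial O$. Apply (T1) for large $T$. □

### A.2. Lemmas for Theorem 3.3

***Proof of Lemma 4.4.*** Write $u=sz/|z|+\sqrt{1-s^2}\,u'$ with $u'\in\mathbb S\cap z^\perp$, so that $du=(1-s^2)^{(d-3)/2}ds\,du'$. The integrand vanishes unless $|s|\le|x|/|z|$. In that range,

$$x^\top u=x^\top u'+O(|x|^2),\qquad(1-s^2)^{(d-3)/2}q(u)=q(u')+o(1),$$

uniformly. The result follows from $\int(A^2-|z|^2s^2)_+\,ds=4|A|^3/(3|z|)$ with $A=x^\top u'$. □

***Proof of Lemma 4.5.*** Let $(c,e)$ be a uniformly distributed orthonormal pair. The coordinates of the preceding proof show that

$$\Phi(e,z)=\lim_{\eta\downarrow0}\frac2{3\eta}\int_{\mathbb S}|e^\top u|^3\,\mathbb I_{\{|z^\top u|\le\eta\}}\,q(u)\,du,$$

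uniformly for unit $e$ and $1/2\le|z|\le3/2$.

For fixed $u$, the variable $s=c^\top u$ has density proportional to $(1-s^2)^{(d-3)/2}$. Given $c$, the mean of $|e^\top u|^3$ is proportional to $(1-s^2)^{3/2}$. By Fubini's theorem, for $|b|\le1/2$,

$$E\,\Phi(e,c-b)=C_d\int_{\mathbb S}\big(1-(b^\top u)^2\big)^{d/2}q(u)\,du,\qquad C_d>0 .$$

The right side has its unique maximum at $b=0$. By the uniform law of large numbers, averages over independent copies $(c_i,e_i)$ converge to it uniformly on $|b|\le1/2$. The $c_i$ are a.s. distinct. A large enough sample therefore proves the claim with $r=1/2$. The rotation-invariant case was computed in Section 5. □

### A.3. Lemma for Theorem 3.5

***Proof of Lemma 4.6.*** Write $\zeta_k=(\phi_k,y_{k+1})$, a stationary ergodic sequence, and $Q(s,\zeta)=H(\theta(s),\zeta)-s$. On a compact neighbourhood of $\mathcal S$, both $|Q|$ and the Lipschitz constant of $Q$ in $s$ are at most

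$$\Lambda(\zeta)=C(1+|\phi|^4+y^4).$$

For integrable $f$, the ergodic theorem gives

$$\epsilon_f=\sup_{n}\frac1{n+k_0}\Big|\sum_{k\le n}\big(f(\zeta_k)-Ef\big)\Big|\to0\quad\text{a.s. as }k_0\to\infty.$$

We have $\gamma_k-\gamma_{k+1}=\gamma_k\gamma_{k+1}$. Summation by parts therefore bounds $|\sum\gamma_k(f(\zeta_k)-Ef)|$ by $(2+T)\epsilon_f$ on every window with $\sum\gamma_k\le T$.

Apply this to $\Lambda$ and to $Q(s,\cdot)$ for $s$ in a countable dense subset of $\mathcal S$. Solutions of (15) in $\mathcal S$ are uniformly Lipschitz in time. To any prescribed accuracy, they can be approximated on $[0,T]$ by step functions with a fixed number of steps and values in a fixed finite subset. Consequently,

$$\sum_{i=n}^{k-1}\gamma_iQ(s(t_i),\zeta_i)=s(t_k)-s(0)+o(1),$$

uniformly in $n$, in the starting point, and in $t_k\le T$.

As long as the earlier iterates remain in the neighbourhood, the errors $d_k=|s_k-s(t_k)|$ thus satisfy

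$$d_k\le o(1)+\sum_{i=n}^{k-1}\gamma_i\Lambda(\zeta_i)\,d_i,\qquad\sum_{i=n}^{k-1}\gamma_i\Lambda(\zeta_i)\le T\,E\Lambda+o(1).$$

The discrete Gronwall inequality gives $d_k=o(1)$. By induction, the iterates do remain in the neighbourhood when $k_0$ is large. □
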